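# Exact convergence exponents of gradient and proximal methods with relative errors, with application to parallel selection and signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the gradient and proximal point methods minimize a convex function on an infinite-dimensional Hilbert space when each step has relative error at most $\delta\in(0,1)$ and no hybrid (CQ or extragradient) correction is made. The step sizes lie in a compact subinterval of $(0,\infty)$, or of $(0,2/(L(1+\delta)))$ for the gradient method with an $L$-Lipschitz gradient. For a given initial distance to a minimizer, the worst-case error in function value has exact order $n^{-\kappa}$, where $\kappa=\sqrt{1-\delta^2}$. For quadratic functions the order is $n^{-2\kappa/(1+\kappa)}$. The lower bounds persist under inertial parameters bounded away from one. For nonincreasing tolerances $\delta_n$, the iterates converge weakly if $\sum\delta_n^2/n<\infty$. This condition is also necessary for a general convergence guarantee when $\sqrt n\,\delta_n$ is nondecreasing. We apply the results to the rule that keeps the farthest of $N$ parallel candidates and to linear recovery problems.

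*Keywords:* Relative error, gradient method, proximal point method, CQ algorithm, parallel algorithm, signal recovery.

*2020 MSC:* 90C25; 65K15; 47J25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $f:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. Its set $F$ of minimizers is nonempty, and $f_*=\min f$. Minimizing $f$ includes the variational inequalities whose operator is the gradient of a convex function. We call $f$

(i) *$L$-smooth* if it is differentiable on $H$ and $\nabla f$ is $L$-Lipschitz;

(ii) *quadratic* if $f(x)=f_*+\frac12\langle\Lambda(x-x^*),x-x^*\rangle$ with $\Lambda$ bounded, self-adjoint and positive semidefinite.

An $L$-smooth convex function satisfies [9, Theorem 2.1.5]

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{1}$$

We write $a\asymp b$ if $a/b$ lies between two positive constants. The letters $C$ and $\eta$ denote positive constants that may change from line to line.

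With exact steps, the gradient and proximal point methods satisfy $f(x_n)-f_*=O(\operatorname{dist}(x_1,F)^2/n)$ [5, 9]. In 1976, Rockafellar [12] allowed proximal steps with a relative error,

$$\|x_{n+1}-x_n+\gamma_ng_{n+1}\|\le\delta_n\|x_{n+1}-x_n\|,\qquad g_{n+1}\in\partial f(x_{n+1}),\tag{2}$$

under the condition $\sum\delta_n<\infty$. Han and He [6] weakened this to $\sum\delta_n^2<\infty$. Both papers treat general maximal monotone operators.

Solodov and Svaiter [13] admitted a constant tolerance by adding a projection onto a separating half-space. In [14] they obtained strong convergence by projecting onto two half-spaces, which is the CQ step. Gárciga Otero, Iusem and Svaiter [4] showed that, with a constant tolerance, the iterates need not converge without such a correction, even for minimization.

For the gradient method, relative errors go back to Polyak [11]. Sharp linear rates for strongly convex functions are given in [2]. For smooth convex functions, Vernimmen and Glineur [15] and Zhao [16] study the gradient norm in terms of the initial function value. The usual $O(1/n)$ estimate of function values for such descent methods involves the radius of a level set, which can be infinite.

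More recently, Kitisak, Cholamjiak and Yambangwai [7] combined inertia and the CQ step with a parallel rule that computes $N$ candidates and keeps the farthest. They proved strong convergence and studied the effect of $N$ numerically on linear recovery problems. In those problems, keeping the largest of $N$ residual blocks is itself a relative error, of size at most $\sqrt{1-1/N}$. This leads to two questions. What rate does a relative error leave when no correction is made? How small must the errors be for the correction to be unnecessary?

We answer both for convex minimization in infinite dimension, with step sizes as in the abstract (Theorem 2.7).

- For a constant tolerance, the exact worst-case order is $n^{-\sqrt{1-\delta^2}}$. Thus every $\delta>0$ destroys the rate $1/n$.
- For nonincreasing tolerances, $\sum\delta_n^2<\infty$ can be replaced by $\sum\delta_n^2/n<\infty$. This is sharp when $\sqrt n\,\delta_n$ is nondecreasing. For example, $\delta_n=(\log(n+2))^{-\gamma}$ guarantees weak convergence exactly when $\gamma>1/2$.

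Two ideas come from greedy approximation. One is to balance the growth of a distance against the decay of the error [3]. The other is to look for self-similar slow orbits (see [8] and its references).

## 2. Main Result

Fix $0<\lambda_-\le\lambda_+$, $\theta\in[0,1)$ and a nonincreasing sequence $\{\delta_n\}\subset[0,1)$. Put

$$\kappa_n=\sqrt{1-\delta_n^2},\qquad c_n=1-\kappa_n,\qquad \Pi_n=\exp\Big(\sum_{k=1}^n\frac{c_k}{k}\Big).$$

Since $\delta_n^2/2\le c_n\le\delta_n^2$, the sequence $\Pi_n$ is bounded exactly when $\sum\delta_n^2/n<\infty$. If $\delta_n=\delta$ is constant, we drop the index, and then $\Pi_n\asymp n^{1-\kappa}$.

**Algorithm 2.1.** *(Gradient or proximal method with relative errors)*

**Initialization:** Take $x_0=x_1\in H$, $\{\lambda_n\}\subset[\lambda_-,\lambda_+]$ and $\{\theta_n\}\subset[0,\theta]$. Fix one of the rules (G), (P) below and set $n:=1$.

**Step 1.** Put $s_n=x_n+\theta_n(x_n-x_{n-1})$.

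**Step 2.** Put $x_{n+1}=s_n-\lambda_nd_n$, where $d_n$ is any vector obeying the chosen rule:

$$\|d_n-\nabla f(s_n)\|\le\delta_n\|\nabla f(s_n)\|,\tag{G}$$

$$\|d_n-g_{n+1}\|\le\delta_n\|g_{n+1}\|\quad\text{for some }g_{n+1}\in\partial f(x_{n+1}).\tag{P}$$

**Step 3.** Increase $n$ by one and return to Step 1.

For $\theta_n=0$, rule (P) is exactly (2) with $\gamma_n=\kappa_n^2\lambda_n$. This follows by taking $z=(x_n-x_{n+1})/\gamma_n$ in the identity

$$\|\kappa^2z-g\|^2-\delta^2\|g\|^2=\kappa^2\big(\|z-g\|^2-\delta^2\|z\|^2\big).$$

**Lemma 2.2.** *Let $\delta\in[0,1)$, $\kappa=\sqrt{1-\delta^2}$ and $c=1-\kappa$. For all $g,d\in H$,*

$$\|d-g\|^2-\delta^2\|g\|^2=\|d-\kappa g\|^2-2c\langle g,d\rangle.\tag{3}$$

*If $\|d-g\|\le\delta\|g\|$, then $(1-\delta)\|g\|\le\|d\|\le(1+\delta)\|g\|$ and*

$$\langle g,d\rangle\ge\max\Big\{(1-\delta)\|g\|^2,\ \frac{\|d\|^2}{1+\delta},\ \kappa\|g\|\|d\|\Big\},\tag{4}$$

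$$\langle g,d\rangle+\langle d-\kappa g,y\rangle\ge-\frac c2\|y\|^2\quad\text{for all }y\in H.\tag{5}$$

*Proof.* Both sides of (3) equal $\|d\|^2-2\langle g,d\rangle+\kappa^2\|g\|^2$. The bounds on $\|d\|$ and the first bound in (4) follow from the triangle and Cauchy–Schwarz inequalities. The other two follow from $2\langle g,d\rangle\ge\|d\|^2+\kappa^2\|g\|^2$. Finally, (3) gives

$$\|d-\kappa g\|\|y\|\le\sqrt{2c\langle g,d\rangle}\,\|y\|\le\langle g,d\rangle+\tfrac c2\|y\|^2.\qquad\square$$

**Theorem 2.3.** *Let $\theta_n=0$. Under rule (G), assume that $f$ is $L$-smooth and $L\lambda_+<2/(1+\delta_1)$. Then, for $x^*\in F$ and $n\ge2$,*

$$n\big(f(x_n)-f_*\big)+\|x_n-x^*\|^2\le C\,\|x_1-x^*\|^2\,\Pi_n,\tag{6}$$

*where $C$ depends only on $\delta_1,\lambda_\pm$ and, under (G), on $L$. Moreover:*

*(i) If $f$ is quadratic and $\delta_n=\delta$, then $\Pi_n$ may be replaced by $n^{(1-\kappa)/(1+\kappa)}$.*

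*(ii) If $\sum\delta_n^2/n<\infty$, then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* Assume $x^*=0$ and $f_*=0$, and write $f_n=f(x_n)$. Under (G), rescale $f$ and the steps so that $L=1$. Put $\alpha=1$ in general, and $\alpha=1+\kappa$ in case (i). For $g\in\partial f(x)$ we have $\langle g,x\rangle\ge f(x)$, and $\langle g,x\rangle=2f(x)$ if $f$ is quadratic. In both cases,

$$\alpha f(x)-\kappa_n\langle g,x\rangle\le c_nf(x).\tag{7}$$

Let $T_1$ be a large constant, and define

$$T_{n+1}=T_n+\alpha\lambda_n,\qquad E_n=T_nf_n+\tfrac12\|x_n\|^2.$$

Then $T_n\asymp n$ and $\sum_{k\le n}\alpha\lambda_k/T_k=\log n+O(1)$. As $c_k$ is monotone, summation by parts gives

$$\sum_{k\le n}\frac{c_k\lambda_k}{T_k}=\frac1\alpha\log\Pi_n+O(1).\tag{8}$$

For (6) and (i), it therefore suffices to prove $E_n\le C\|x_1\|^2\Pi_n^{1/\alpha}$. Within a single step we omit the index $n$ from $\lambda,\kappa,c,T,d$.

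*Rule (P).* In the first step, (4) gives

$$0\le f_2\le\langle g_2,x_2\rangle\le\|g_2\|\|x_1\|-\lambda_-(1-\delta_1)\|g_2\|^2.$$

Hence $\|g_2\|\le C\|x_1\|$ and $E_2\le C\|x_1\|^2$. For $n\ge2$ write $g=g_{n+1}$. Convexity gives $f_n-f_{n+1}\ge\lambda\langle g,d\rangle$. By (5) with $y=x_{n+1}/T$, and by (7),

$$\begin{aligned}E_{n+1}-E_n&\le\alpha\lambda f_{n+1}-\lambda T\langle g,d\rangle-\lambda\langle d,x_{n+1}\rangle\\&\le c\lambda f_{n+1}+\frac{c\lambda}{2T}\|x_{n+1}\|^2\le\frac{c\lambda}{T}E_{n+1}.\end{aligned}$$

If $T_1\ge2\lambda_+$, it follows that

$$E_{n+1}\le E_n\exp\big(c_n\lambda_n/T_n+\lambda_n^2/T_n^2\big).\tag{9}$$

Together with (8), this is the required bound.

*Rule (G).* Write $x=x_n$, $g=\nabla f(x_n)$, $g^+=\nabla f(x_{n+1})$ and $\Delta=g^+-g$. By (1) and (4),

$$f_n-f_{n+1}\ge\lambda\Big(\frac1{1+\delta_1}-\frac{\lambda_+}2\Big)\|d\|^2\ge\eta\|g\|^2.\tag{10}$$

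Also $\|d\|\le2\|g\|$, $\|g^+\|\le5\|g\|$ and $\|x_{n+1}\|\le5\|x_n\|$. In particular $E_{n+1}\le CE_n$.

Estimate (10) loses a constant factor, which would change the exponent, so we use it only for lower-order terms. For the main terms we need a constant $\beta\ge\lambda_+$ such that, at every step,

$$J(\lambda,c):=2\beta-\lambda\big(1+\beta(1-c)\big)-c\beta^2\ge0.\tag{11}$$

Choose $\bar\delta\in(\delta_1,1)$ with $\lambda_+\le\bar\lambda:=2/(1+\bar\delta)$, and put

$$\bar\kappa=\sqrt{1-\bar\delta^2},\qquad\beta=\frac{1+\bar\kappa+\bar\delta}{\bar\delta(1+\bar\delta)}\ge\bar\lambda>1.$$

The identity $(1+\bar\kappa+\bar\delta)^2=2(1+\bar\kappa)(1+\bar\delta)$ gives $J(\bar\lambda,1-\bar\kappa)=0$. Now $J$ decreases in $\lambda$, and $J(\bar\lambda,\cdot)$ is nonincreasing because $\beta\ge\bar\lambda$. So (11) holds.

The left inequality in (1) gives

$$f_n-f_{n+1}\ge\lambda\langle g,d\rangle+\lambda\langle\Delta,d\rangle+\tfrac12\|\Delta\|^2.$$

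Applied in both orders and added, it also gives $0\ge\lambda\langle\Delta,d\rangle+\|\Delta\|^2$. Add $\beta/\lambda-1$ times this inequality to the preceding one, and use $2\langle\Delta,g\rangle=\|g^+\|^2-\|g\|^2-\|\Delta\|^2$. With

$$D:=f_n-f_{n+1}+\tfrac{\beta\kappa}2\big(\|g\|^2-\|g^+\|^2\big),$$

we obtain

$$D\ge\lambda\langle g,d\rangle+\beta\langle d-\kappa g,\Delta\rangle+\Big(\frac\beta\lambda-\frac{1+\beta\kappa}2\Big)\|\Delta\|^2.$$

Apply (5) with $y=\beta\Delta/\lambda+x/T$. The resulting coefficient of $\|\Delta\|^2$ is $J(\lambda,c)/(2\lambda)\ge0$. Dropping this term and multiplying by $T$ yields

$$TD+\lambda\langle d,x\rangle+c\beta\langle\Delta,x\rangle\ge\lambda\kappa\langle g,x\rangle-\frac{c\lambda}{2T}\|x\|^2.\tag{12}$$

Define

$$U(z;T,c)=T\Big(f(z)+\frac{\beta(1-c)}2\|\nabla f(z)\|^2\Big)+\frac12\|z\|^2-c\beta\langle\nabla f(z),z\rangle.$$

The left side of (12) equals

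$$U(x_n;T,c)-U(x_{n+1};T,c)+\tfrac12\lambda^2\|d\|^2+c\beta\lambda\langle g^+,d\rangle,$$

and the last two terms are at most $C\|g\|^2$. By (1), $\|g\|^2\le2f_n$, and therefore

$$T\|g\|^2/2\le E_n,\qquad\|g\|\|x\|\le E_n/\sqrt T.\tag{13}$$

In $U(x_{n+1};T_n,c_n)$, replacing $T_n$ by $T_{n+1}$ adds at most $\alpha\lambda f_n+C\|g\|^2$. Then replacing $c_n$ by $c_{n+1}$ adds at most $C(c_n-c_{n+1})E_n$, by (13) at index $n+1$.

Set $V_n=U(x_n;T_n,c_n)+K_0f_n$, with $K_0$ so large that (10) absorbs all the terms $C\|g\|^2$. From (12) and (7),

$$V_{n+1}\le V_n+\Big(\frac{c_n\lambda_n}{T_n}+C(c_n-c_{n+1})\Big)E_n.$$

Take $T_1\ge4\beta^2$. By (13), $V_n\ge(1-\beta T_n^{-1/2})E_n$, so $E_n\le(1+2\beta T_n^{-1/2})V_n\le2V_n$. Thus

$$V_{n+1}\le V_n\Big(1+\frac{c_n\lambda_n}{T_n}+CT_n^{-3/2}+C(c_n-c_{n+1})\Big).\tag{14}$$

The last two terms are summable and $V_1\le C\|x_1\|^2$. So (8) gives the required bound.

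*Proof of (ii).* By (6), $\{x_n\}$ is bounded and $f(x_n)\to f_*$, so every weak cluster point lies in $F$. By (9) or (14), the nonnegative sequence $E_n$ or $V_n$, formed with any minimizer in place of $0$, converges.

Let $p,q$ be weak cluster points, and subtract the sequences formed with $p$ and with $q$. Under (G) we have $\nabla f(x_n)\to0$. So under either rule $\|x_n-p\|^2-\|x_n-q\|^2$ converges, and hence $\langle x_n,p-q\rangle$ converges. This forces $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. $\square$

The lower bounds come from curves that the algorithm can follow. Let $f$ be $L$-smooth. A *slow curve* is a pair of locally Lipschitz maps $Y,v:[1,\infty)\to H$ such that $g(t):=\nabla f(Y(t))\ne0$ and, for large $t$,

$$\|\dot g\|+\|\dot v\|+\|\dot Y+v\|\le C\|g\|/t\quad\text{almost everywhere},\tag{15}$$

$$\|v-g\|\le(\delta_n-t^{-4/5})\|g\|\quad\text{for every }n\le t/\lambda_-.\tag{16}$$

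**Lemma 2.4.** *Suppose that $\delta_n>0$ and that $\sqrt n\,\delta_n$ is nondecreasing. For every $L>0$ there are an $L$-smooth convex $f$ on $L^2(\mathbb R)$, with $f_*=f(0)=0$, and a slow curve such that, whenever $t\asymp n$,*

$$\|Y(t)\|^2\ge\eta\,\Pi_n,\qquad f(Y(t))\ge\eta\,\delta_n^2\,\Pi_n/n.$$

*Proof.* We work in the variable $\tau=\log t\ge0$. A prime on a scalar function denotes $d/d\tau$.

*Step 1: smoothing the tolerances.* Put $p_n=c_n/(2\kappa_n)\asymp\delta_n^2$. Let $\omega$ be piecewise linear with $\omega(\log n)=\log p_n$. The derivative of $\log\frac{1-\kappa}{2\kappa}$ with respect to $\log\delta$ is $(1+\kappa)/\kappa^2$. By hypothesis,

$$0\le\log(\delta_n/\delta_{n+1})\le\tfrac12\log\big((n+1)/n\big).$$

Hence $\omega$ is nonincreasing and $M$-Lipschitz, with $M=\kappa_1^{-2}$. Put $W=\max\{2M,\log(1/\lambda_-)\}$ and define functions of $\tau$ by

$$\log p(\tau)=\frac1W\int_W^{2W}\omega(\tau+\sigma)\,d\sigma,\qquad m=-\frac{p'}p,\qquad\kappa=\frac1{1+2p},\qquad c=1-\kappa.$$

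Then $0\le m\le M$, $|m'|\le\frac12$, $\kappa\ge\kappa_1$, $c=2\kappa p$ and $c'=-mc\kappa$. Since $\omega(\tau+2W)\le\log p(\tau)\le\omega(\tau+W)$, we have

$$c(\log t)\le c_n\quad\text{for }n\le t/\lambda_-.\tag{17}$$

The same bounds place $c$ between two fixed translates of a monotone function that takes the value $c_n$ at $\log n$. Hence, for $t\asymp n$,

$$p(\log t)\asymp\delta_n^2,\qquad\int_0^{\log t}c=\log\Pi_n+O(1).\tag{18}$$

*Step 2: the curve.* Let $u(r)\in L^2(\mathbb R)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-r)^2}$, and write $u_r=du/dr$. Then

$$\langle u(r),u(\tilde r)\rangle=e^{-(\tilde r-r)^2/2},\qquad\langle u_r(r),u(\tilde r)\rangle=(\tilde r-r)e^{-(\tilde r-r)^2/2}.$$

In particular $u,u_r$ are orthonormal and $\|u_{rr}\|=\sqrt3$. Define

$$a=\frac c2\big(1-t^{-1/4}\big),\quad q=1-a+m,\quad b=\sqrt{\kappa pq},\quad\rho=\exp\int_0^\tau a,\quad r=\int_0^\tau b.$$

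Note that $0\le a<\frac12$ and $\frac12+m\le q\le1+M$. With $u$ and $u_r$ evaluated at $r(\tau)$, put

$$X=\rho u,\qquad v=-\dot X=-\frac\rho t(au+bu_r),\qquad g=\frac\rho t\Big(pu-\frac b\kappa u_r\Big).$$

*Step 3: the function.* Put $w=p\rho/t>0$, so that $w'=-qw$. As $r$ is strictly increasing, we may regard $w$ as a function of $r$. Then

$$\frac{dw}{dr}=-\frac\rho t\sqrt{\frac{pq}\kappa},\qquad g=wu+\frac{dw}{dr}u_r.$$

We claim that $w$ is convex in $r$. Indeed, $-a'\le-c'/2\le m/8$, so $q'\le m/8+\frac12\le q$. Since $p/\kappa$ is nonincreasing,

$$\Big(\log\Big|\frac{dw}{dr}\Big|\Big)'\le a-1+\frac{q'}{2q}\le0.$$

Thus the negative function $dw/dr$ is nondecreasing, which proves the claim.

Let tildes denote values at a second time $\tilde t$. By convexity and positivity of $w$,

$$\langle g,\tilde X\rangle=\tilde\rho\,e^{-(\tilde r-r)^2/2}\Big(w+\frac{dw}{dr}(\tilde r-r)\Big)\le\tilde\rho\tilde w=\langle\tilde g,\tilde X\rangle.\tag{19}$$

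Let $K$ be the closed convex hull of $\{0\}\cup\{g(t):t\ge1\}$, and put

$$f(x)=\max_{y\in K}\Big(\langle y,x\rangle-\frac{\|y\|^2}{2L}\Big),\qquad Y=X+\frac gL.$$

The function $f$ is convex, $f\ge0=f(0)$, and $\nabla f(x)=P_K(Lx)$ is $L$-Lipschitz. By (19) and $\langle g,X\rangle>0$, we have $\langle y-g(t),X(t)\rangle\le0$ for all $y\in K$. Hence $\nabla f(Y)=g$. Moreover,

$$f(Y)\ge\langle g,X\rangle=p\rho^2/t,\qquad\|Y\|\ge\rho.$$

The integral of $c-2a$ over $[0,\infty)$ is finite. So (18) gives $\rho^2\asymp\Pi_n$ for $t\asymp n$, and both stated estimates follow.

*Step 4: the curve is slow.* We have $\|g\|\asymp\rho\sqrt p/t$. The coefficients $a,b,p,b/\kappa$ and their $\tau$-derivatives are $O(\sqrt p)$. The $\tau$-derivatives of $\log(\rho/t)$, $u$ and $u_r$ are bounded. Since $\dot Y+v=\dot g/L$, this proves (15).

Next,

$$v-\kappa g=-\frac\rho t\Big(a+\frac c2\Big)u,\qquad\langle g,v\rangle=\frac{\rho^2}{t^2}\,p(1-2a+m)\ge\frac{\rho^2}{t^2}\cdot\frac c2.$$

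Put $\delta(\tau)=\sqrt{1-\kappa^2}$, so that $\delta(\tau)^2\asymp c\asymp p$. By (3),

$$\|v-g\|^2-\delta(\tau)^2\|g\|^2\le\frac{\rho^2}{t^2}\Big(\big(a+\tfrac c2\big)^2-c^2\Big)\le-\frac{\rho^2c^2}{2t^2}\,t^{-1/4}\le-\eta\,t^{-1/4}\delta(\tau)^2\|g\|^2.$$

From (18) and $\delta_n\ge\delta_1/\sqrt n$ we get $\delta(\tau)\ge\eta t^{-1/2}$. Therefore $\|v-g\|\le(\delta(\tau)-\eta t^{-3/4})\|g\|$, and (17) gives (16). $\square$

**Lemma 2.5.** *Let $\delta_n=\delta\in(0,1)$ and $\nu=(1-\kappa)/(1+\kappa)$. The $L$-smooth quadratic function $f(x)=\frac12\int_0^L\sigma x(\sigma)^2\,d\sigma$ on $L^2(0,L)$ has a slow curve with $\|Y(t)\|^2\asymp t^\nu$ and $f(Y(t))\asymp t^{\nu-1}$.*

*Proof.* Put

$$Y(t)(\sigma)=t^\nu e^{2/\sqrt t}\,\sigma^{(\nu-1)/2}e^{-\kappa\sigma t},\qquad v=-\dot Y=\kappa g-\frac{\nu_t}tY,\qquad\nu_t=\nu-t^{-1/2}.$$

Up to exponentially small relative errors, the moments $M_j=\int_0^L\sigma^jY^2\,d\sigma$ satisfy

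$$M_0=t^{2\nu}e^{4/\sqrt t}\,\frac{\Gamma(\nu)}{(2\kappa t)^\nu},\qquad M_j=M_0\,\frac{\nu(\nu+1)\cdots(\nu+j-1)}{(2\kappa t)^j}.$$

This gives the orders of $\|Y\|^2=M_0$ and $f(Y)=M_1/2$. It also gives (15), because $\|g\|^2=M_2\asymp M_0/t^2$ and $M_4\asymp M_2/t^2$.

By (3),

$$\|v-g\|^2-\delta^2\|g\|^2=\frac{M_0}{t^2}\Big(\nu_t^2+\frac{c\nu\nu_t}\kappa-\frac{c\nu(\nu+1)}{2\kappa}+O(e^{-\eta t})\Big).$$

The polynomial in $\nu_t$ vanishes at $\nu_t=\nu$ and has positive derivative there. So the right side is at most $-\eta t^{-1/2}\|g\|^2$ for large $t$, which implies (16). $\square$

**Theorem 2.6.** *Let $H$ be infinite-dimensional and $L>0$. Suppose that $\delta_n>0$ and that $\sqrt n\,\delta_n$ is nondecreasing. There are an $L$-smooth convex $f$, points $x^*\in F$ and $x_1$ with $\|x_1-x^*\|=1$, and $\eta>0$ with the following property. For all $\{\lambda_n\}\subset[\lambda_-,\lambda_+]$ and $\{\theta_n\}\subset[0,\theta]$, Algorithm 2.1 has a run that obeys both (G) and (P) and satisfies, for every $n\ge1$,*

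$$\|x_n-x^*\|^2\ge\eta\,\Pi_n,\qquad f(x_n)-f_*\ge\eta\,\delta_n^2\,\Pi_n/n.$$

*If $\delta_n=\delta$, the same holds with a quadratic $f$ and with $n^{(1-\kappa)/(1+\kappa)}$ in place of $\Pi_n$.*

*Proof.* Take $f$ and the slow curve from Lemma 2.4 or 2.5. Identify their space with a closed subspace of $H$, and compose $f$ with the orthogonal projection onto it. By (15), uniformly for $h$ in any bounded interval,

$$Y(t+h)=Y(t)-hv(t)+O(\|g(t)\|/t),\qquad g(t+h)=g(t)+O(\|g(t)\|/t).\tag{20}$$

Choose $t_0=t_1$ large, and define

$$t_{n+1}=t_n+\theta_n(t_n-t_{n-1})+\lambda_n,\qquad x_n=Y(t_n),\qquad d_n=\frac{s_n-x_{n+1}}{\lambda_n}.$$

Then $\lambda_-\le t_{n+1}-t_n\le\lambda_+/(1-\theta)$. So $t_n\asymp n$ and $t_n\ge\lambda_-n$.

By (20), $s_n=Y(t_n+\theta_n(t_n-t_{n-1}))+O(\|g(t_n)\|/t_n)$. Using (20) again, and the Lipschitz continuity of $\nabla f$, we find that each of

$$d_n-v(t_n),\qquad\nabla f(s_n)-g(t_n),\qquad\nabla f(x_{n+1})-g(t_n)$$

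is $O(\|g(t_n)\|/t_n)$, uniformly in the parameter sequences. For large $t_1$, the margin $t_n^{-4/5}\|g(t_n)\|$ in (16) absorbs these errors. Thus (G) and (P) hold at every step, and the lemmas give the estimates.

Finally, replacing $f$ by $k^2f(\cdot/k)$ and $x_n$ by $kx_n$ preserves $L$, (G) and (P). A suitable $k$ gives $\|x_1-x^*\|=1$. $\square$

Theorems 2.3 and 2.6 together prove the main result.

**Theorem 2.7.** *Let $H$ be infinite-dimensional and $\theta_n=0$. Consider Algorithm 2.1 either with rule (P), or with rule (G) for $L$-smooth functions and $L\lambda_+<2/(1+\delta_1)$.*

*(i) Let $\delta_n=\delta\in(0,1)$. Taking the supremum over all such $f$ and all runs with $\operatorname{dist}(x_1,F)\le1$, we have*

$$\sup\big(f(x_n)-f_*\big)\asymp n^{-\sqrt{1-\delta^2}}\qquad(n\ge2).$$

*Over quadratic $f$, the supremum has order $n^{-2\kappa/(1+\kappa)}$.*

*(ii) Let $\delta_n>0$ be nonincreasing, with $\sqrt n\,\delta_n$ nondecreasing. If $\sum\delta_n^2/n<\infty$, every run converges weakly to a minimizer. Otherwise, some run on a smooth convex function with a minimizer satisfies $\|x_n\|\to\infty$.*

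**Remark 2.8.** For constant $\delta$, rule (G) holds exactly when $d_n=G_n\nabla f(s_n)$ for a self-adjoint $G_n$ with spectrum in $[1-\delta,1+\delta]$. For the nontrivial direction, take $G_n-I$ to be a multiple of a reflection. So in the setting of Theorem 2.7, freely varying metrics with spectral ratio $\chi=(1+\delta)/(1-\delta)$ have the exact worst-case exponent $2\sqrt\chi/(1+\chi)$.

## 3. Application to Parallel Selection

Split the equation $\nabla f(x)=0$ into $N\ge2$ orthogonal blocks. We apply the selection rule of [7] to these subproblems, without a correction step. Unlike the operators in [7], the individual blocks need not be monotone.

**Algorithm 3.1.** Take $x_1\in H$ and $\{\lambda_n\}\subset[\lambda_-,\lambda_+]$. For $n\ge1$:

**Step 1.** Take orthogonal projections $P_n^1,\dots,P_n^N$ with sum $I$.

**Step 2.** Compute $z_n^i=x_n-\lambda_nP_n^i\nabla f(x_n)$ for $i=1,\dots,N$.

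**Step 3.** Let $x_{n+1}$ be a point $z_n^i$ farthest from $x_n$.

**Theorem 3.2.** *Let $f$ be $L$-smooth and $\lambda_+\le1/L$. Then*

$$f(x_n)-f_*\le C\operatorname{dist}(x_1,F)^2\,n^{-1/\sqrt N},$$

*where $C$ depends only on $N,L,\lambda_\pm$. For quadratic $f$, the exponent improves to $2/(1+\sqrt N)$. If $H$ is infinite-dimensional and the projections may depend on $n$, both orders are attained.*

*Proof.* The selected direction $d_n$ is an orthogonal projection of $g=\nabla f(x_n)$, and $\|d_n\|^2\ge\|g\|^2/N$. So (G) holds with $\delta^2=1-1/N$ and $\kappa=1/\sqrt N$. Theorem 2.3 gives the upper bounds.

For sharpness, take a slow curve for this $\delta$ from Lemma 2.4 or 2.5. Suppose $x_n=Y(t)$ with $t=t_n$ large, and write $g=g(t)$ and $v=v(t)$. By (20), for bounded $h$,

$$d(h):=\frac{Y(t)-Y(t+h)}{\lambda_n}=\frac h{\lambda_n}v+O(\|g\|/t).$$

By Lemma 2.2, $\|v\|\asymp\|g\|$ and $\frac12\|v\|^2\le\langle g,v\rangle\le\|v\|^2/(1-\delta)$. Hence $\langle d(h),g-d(h)\rangle$ is positive at $h=\lambda_n/4$ and negative at $h=2\lambda_n/(1-\delta)$. Choose a zero $h$ between these values, and put $d=d(h)\neq0$ and $t_{n+1}=t+h$.

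Then $d$ is the projection of $g$ onto the line $\mathbb Rd$. This line contains $(\lambda_n/h)d=v+O(\|g\|/t)$. So (16) gives $\|g-d\|<\delta\|g\|$, and therefore $\|d\|^2>\|g\|^2/N$.

Let $P_n^1$ project onto $\mathbb Rd$. Split $d^\perp$ into $N-1$ orthogonal subspaces on which $g-d$ has components of equal norm. Each component has squared norm less than $\|g\|^2/N$. Thus the unique farthest candidate is $z_n^1=Y(t_{n+1})$. Since $t_n\asymp n$, the lemmas give the lower bounds. $\square$

## 4. Application to Signal and Image Recovery

Let $B$ be a nonzero bounded linear operator between Hilbert spaces, and let $b=Bx^\dagger$ be exact data. Assume the source condition $x^\dagger-x_1=B^*y^\dagger$. Put $r_n=Bx_n-b$, and suppose that step $n$ uses a vector $d_n$ with

$$\|d_n-r_n\|\le\delta\|r_n\|,\qquad0<\delta<1.$$

We compare the uncorrected step

$$x_{n+1}=x_n-\lambda_nB^*d_n\tag{21}$$

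with the CQ step

$$\begin{cases}C_n=\{x:\langle d_n,Bx-b\rangle\le0\},\\Q_n=\{x:\langle x-x_n,x_1-x_n\rangle\le0\},\\x_{n+1}=P_{C_n\cap Q_n}x_1.\end{cases}\tag{22}$$

Part (ii) below uses a standard argument for such projections (compare [10]) and is included for contrast.

**Theorem 4.1.** *(i) If $\lambda_n\in[\lambda_-,\lambda_+]$ and $\lambda_+\|B\|^2<2/(1+\delta)$, then (21) satisfies*

$$\|x_n-x^\dagger\|\le C\|y^\dagger\|\,n^{-\kappa/(1+\kappa)}.$$

*This order is attained for some operator $B$ of the given norm and some admissible $d_n$.*

*(ii) The iteration (22) satisfies $\|x_n-x^\dagger\|\le2\|B\|\|y^\dagger\|/(\kappa\sqrt n)$.*

*Proof.* (i) Put $y_1=0$ and $y_{n+1}=y_n-\lambda_nd_n$, so that $x_n=x_1+B^*y_n$. The quadratic function $\varphi(y)=\frac12\|B^*(y-y^\dagger)\|^2$ is $\|B\|^2$-smooth, and

$$\varphi(y_n)=\tfrac12\|x_n-x^\dagger\|^2,\qquad\nabla\varphi(y_n)=r_n.$$

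Theorem 2.3(i) gives the bound. For sharpness, let $B$ be multiplication by $\sqrt\sigma$ on $L^2(0,L)$, and let $Y(t_n)$ be the quadratic run of Theorem 2.6 with $\theta_n=0$. Take $x^\dagger=0$, $x_n=BY(t_n)$ and $y^\dagger=-Y(t_1)$.

(ii) We have $x^\dagger\in C_n$, and $x^\dagger\in Q_n$ by induction. Put $e_n=\|x^\dagger-x_1\|^2-\|x_n-x_1\|^2$. Then

$$\|x_n-x^\dagger\|^2\le e_n\le2\langle x^\dagger-x_1,x^\dagger-x_n\rangle\le2\|y^\dagger\|\|r_n\|.$$

Since $x_{n+1}\in C_n$, inequality (4) gives $\|B\|\|x_{n+1}-x_n\|\ge\kappa\|r_n\|$. We may assume $y^\dagger\ne0$. Since $x_{n+1}\in Q_n$,

$$e_n-e_{n+1}\ge\|x_{n+1}-x_n\|^2\ge\gamma e_n^2,\qquad\gamma=\frac{\kappa^2}{4\|B\|^2\|y^\dagger\|^2}.$$

Thus $1/e_{n+1}\ge1/e_n+\gamma$ as long as $e_{n+1}>0$. As $e_1\le1/\gamma$, we get $e_n\le1/(\gamma n)$. $\square$

For $N$ filters or blurs, as in [7], take $B=(B_1,\dots,B_N)$ and let $d_n$ keep only the largest block $B_ix_n-b_i$. When every $B_iB_i^*=I$, this selects the farthest of the $N$ gradient candidates. Here $\kappa=1/\sqrt N$, so (21) has error $O(n^{-1/(1+\sqrt N)})$, while (22) has error at most $2\|B\|\|y^\dagger\|\sqrt{N/n}$. In these bounds, the CQ step moves $N$ from the exponent into the constant.

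We do not claim that the first exponent is sharp for a fixed family $B_1,\dots,B_N$. For remotest projections onto fixed subspaces, greedy approximation gives a positive exponent independent of $N$ [1, 8].

## 5. Conclusions

For convex minimization in infinite dimension, with step sizes as in Theorem 2.7, an uncorrected relative error $\delta$ changes the worst-case exponent of the gradient and proximal methods from $1$ to exactly $\sqrt{1-\delta^2}$. Inertial parameters bounded away from one cannot improve it. For nonincreasing tolerances with $\sqrt n\,\delta_n$ nondecreasing, weak convergence of the non-inertial methods is guaranteed exactly when $\sum\delta_n^2/n<\infty$.

The upper bounds are proved without inertia, and unbounded step sizes are not covered. For tolerances tending to zero, our bounds on the distance match, but those on function values differ by the factor $\delta_n^2$. The exact exponent of Algorithm 3.1 for a fixed decomposition is not determined here.
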